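# A Short Proof of the Regret Bound for Learning State Representations in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an agent that is given several state representations, at least one of which induces a communicating Markov decision process (MDP). Ortner, Pirotta, Fruit, Lazaric and Maillard showed that their algorithm UCB-MS has regret $\widetilde O(\sqrt T)$ in this setting, by an argument that imports most of the analysis of UCRL2. We give a short direct proof for the same algorithm with the same constants in its definition. The only probabilistic tools are the Azuma–Hoeffding inequality and optional stopping. Our bound is explicit, holds for all horizons at once, and depends slightly better on the sizes of the state spaces.

## 1 Introduction

Regret guarantees in reinforcement learning usually presuppose a notion of state under which the environment is Markov. In *feature reinforcement learning* [1], the agent instead has a finite set $\Phi$ of candidate representations. It has to compete with the best policy for a Markov candidate without being told which candidate that is.

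Maillard et al. [2] obtained regret of order $T^{2/3}$ for this problem. The OMS algorithm [3] combined an optimistic choice of representation with a test on the collected rewards, but its $\sqrt T$ analysis has a gap, as reported in [4]. The rate $\sqrt T$ was established by Ortner et al. [4, Theorem 4] for the UCB-MS algorithm. Their proof draws on the analysis of UCRL2 [5] for the confidence sets, the guarantees of the planner, the regret decomposition with its three noise terms, and two counting results. We know of no other proof of this theorem. Later work on regret balancing [6, 7] concerns different algorithms and takes the regret bounds of base learners as given.

In this paper we prove the theorem without using any lemma of [4] or any regret estimate of [5]. Three observations shorten the argument.

- **One inequality handles planning.** Optimism and the bound on the span of the value vector come from the same supermartingale, stopped at two different times. We never need the optimal average reward of any MDP other than the true one.
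- **One martingale handles the test.** We treat the reward plus the value of the next state as a single random variable. This replaces the decomposition in [4, Lemma 3], which rests on Eqs. (8), (9) and (15)–(18) of [5].
- **One harmonic sum handles the counting.** It bounds both the confidence widths and the number of episodes. This replaces the induction behind Eq. (20) of [5] as well as Proposition 18 there, and leaves no lower-order term to absorb.

The overall plan, which is to show that the Markov model survives and then add up the test thresholds, is that of [3, 4]. The individual devices also have precedents, and our contribution is to show that so few of them suffice. The union bound over subsets of states is due to Weissman et al. [8]. Bounding the average reward by a Bellman residual goes back to Odoni [9]. Span bounds through travel times appear in [5, 10], and with optional stopping in [11]. Step-by-step use of the doubling rule appears in [12], and Fruit et al. [13] bound confidence widths by a weighted harmonic sum. In linear bandits, one potential likewise controls both the widths and the number of policy switches [14].

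**Overview.** Section 2 fixes the setting, and Section 3 recalls the components of UCRL2 that UCB-MS uses. Section 4 states the algorithm and the theorem, with the whole proof in Section 4.1. Section 5 comments on the scope of the argument.

## 2 Setting

At step $t=1,2,\dots$ the learner knows the history $h_t$ of observations, actions and rewards so far. It picks an action $a_t$ from a set of size $A$, and then receives a reward $r_t\in[0,1]$ and a new observation. Logarithms are natural.

### 2.1 Models and MDPs

A *model* $\phi$ maps histories to a set of $S_\phi$ states. It is *Markov* if, with $s_t=\phi(h_t)$, the law of $(r_t,s_{t+1})$ given $(h_t,a_t)$ is a fixed function of $(s_t,a_t)$. It then induces an MDP with mean rewards $r(s,a)$ and transition vectors $p(s,a)$.

The *diameter* of this MDP is the least $D$ such that, for any states $s,s'$, some policy leads from $s$ to $s'$ in at most $D$ steps in expectation. When $D$ is finite, the optimal long-run average reward does not depend on the initial state.

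### 2.2 Problem setting

The learner has a finite set $\Phi$ of models. Fix any Markov model $\phi^\circ\in\Phi$ whose MDP $M$ has finite diameter $D$, and let $\rho^*$ be the optimal average reward of $M$. Nothing is assumed about the other models. The *regret* after $T$ steps is $\sum_{t=1}^T(\rho^*-r_t)$. We put

$$
S_{\max}:=\max_\phi S_\phi,\qquad S_\Sigma:=\sum_\phi S_\phi,\qquad Q:=A\sum_\phi S_\phi^2\ \le\ S_{\max}S_\Sigma A .
$$

## 3 UCRL2 Preliminaries

Fix $\delta\in(0,1)$, a step $t$, and a model $\phi$ with $S$ states. Let $\ell_t:=\log(4At^3/\delta)>1$.

**Plausible parameters.** A *sample* of $(s,a)$ is an earlier step at which $\phi$ was in state $s$ and $a$ was played. One may count all such steps or only those at which $\phi$ was the model in use; the proof covers both conventions. Let $N=N(s,a)$ be the number of samples, or $1$ if there are none. Thus $N\le t$.

Let $\hat r$ and $\hat p$ be the empirical mean reward and transition vector of $(s,a)$. A reward $\tilde r\in[0,1]$ and a probability vector $\tilde p$ are *plausible* for $(s,a)$ if

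$$
|\tilde r-\hat r|\le b_r:=\sqrt{\frac{7(\ell_t+\log S)}{2N}},\qquad
\|\tilde p-\hat p\|_1\le b_p:=\sqrt{\frac{7S\ell_t}{N}} . \tag{1}
$$

These are the intervals of [4]. For $N=1$ we have $b_r>1$ and $b_p>2$, so a pair without samples is unconstrained.

**Extended value iteration (EVI).** For a vector $u$ indexed by states, define

$$
(Lu)(s):=\max\{\tilde r+\tilde p\cdot u \;:\; a\text{ an action},\ (\tilde r,\tilde p)\text{ plausible for }(s,a)\}.
$$

EVI iterates $L$ from the zero vector. It stops at the first iterate $u$ for which the entries of $Lu-u$ differ by less than $t^{-1/2}$. It returns a policy $\tilde\pi$ attaining the maxima in $Lu$, and a number $\tilde\rho$ between the smallest and the largest entry of $Lu-u$.¹ For all $s$ we then have

$$
|(Lu)(s)-u(s)-\tilde\rho|\le t^{-1/2}
\qquad\text{and}\qquad
(Lu)(s)\le u(s)+1. \tag{2}
$$

The first inequality is the stopping rule. The second holds for the zero vector and passes from each iterate to the next, because $L$ is monotone and commutes with adding constants.

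**Two textbook facts.** The *Azuma–Hoeffding inequality* [15, Lemma A.7] says that if $Y_1,\dots,Y_n$ are adapted to a filtration $(\mathcal G_i)$ and lie in a fixed interval of length $c$, then for $x>0$

$$
\mathbb P\Big(\sum_{i=1}^n\big(\mathbb E[Y_i\mid\mathcal G_{i-1}]-Y_i\big)>c\sqrt{nx/2}\Big)\le e^{-x}. \tag{3}
$$

The *optional stopping theorem* [16, Section 10.10] says that $\mathbb EZ_\tau\le\mathbb EZ_0$ whenever $Z$ is a supermartingale with bounded increments and $\tau$ is a stopping time with finite mean.

## 4 The UCB-MS Algorithm

We restate the algorithm of [4], writing its threshold as a sum over steps instead of state-action pairs.²

---

**Algorithm 1** UCB-MS [4]

**Input:** $\Phi$, $\delta$, and a bound $\bar D$ on the diameter. Initially all models are active.

**For** episodes $k=1,2,\dots$, with first step $t_k$:

1. Run EVI for each active model, and select a model $\phi_k$ with the largest $\tilde\rho$. Denote its value, policy and counts by $\tilde\rho_k$, $\tilde\pi_k$ and $N_k$. Set
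$$
\beta_k(s,a):=\frac{2\bar D\sqrt{14S_{\phi_k}\ell_{t_k}}+2}{\sqrt{N_k(s,a)}} .
$$

2. Play $a_i=\tilde\pi_k(s_i)$, where $s_i=\phi_k(h_i)$. After the $n$-th step of the episode, for $n=1,2,\dots$, apply two rules.

   *Test.* Discard $\phi_k$ and end the episode if $\sum_{i=t_k}^{t_k+n-1}(\tilde\rho_k-r_i)$ exceeds
$$
\Gamma_k(n):=\sum_{i=t_k}^{t_k+n-1}\beta_k(s_i,a_i)+4\bar D\sqrt{n\log\frac{16t_k^2n}{\delta}}+\bar D. \tag{4}
$$

   *Doubling.* End the episode if the pair $(s,a)$ due to be played next has already been played $N_k(s,a)$ times in it.

---

Ties are broken by a fixed rule. If no model remains, a fixed action is played from then on.

**Theorem 1.** *Let $\bar D\ge\max\{D,1\}$. With probability at least $1-\delta$, for all $T\ge2$ the regret of UCB-MS after $T$ steps is at most*

$$
52\,\bar D\sqrt{QT}\,\log\frac T\delta\ \le\ 52\,\bar D\sqrt{S_{\max}S_\Sigma AT}\,\log\frac T\delta .
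$$

The right-hand side is the bound of [4, Theorem 4]. The conventions $\bar D\ge1$ and $T\ge2$ are implicit there. Indeed, $D\ge1$ unless $M$ has a single state, and the bound would vanish for $\bar D\to0$, or for $T=1$ and $\delta\to1$.

### 4.1 Analysis (Proof of Theorem 1)

The first lemma concerns the Markov model and contains all the probability in the proof.

**Lemma 2.** *With probability at least $1-\delta$, the model $\phi^\circ$ is never discarded, and $\tilde\rho_k\ge\rho^*-t_k^{-1/2}$ in every episode $k$.*

*Proof.* Call a step $t$ *bad* if an episode $k$ starts at $t$ with $\phi^\circ$ active, and either $\tilde\rho_k<\rho^*-t^{-1/2}$ or $\phi^\circ$ is discarded in this episode. If no step is bad, both claims hold. Since $\sum_t\delta/(2t^2)<\delta$, it suffices to show that a fixed $t$ is bad with probability at most $\delta/(2t^2)$. Below, states, counts and $S$ refer to $\phi^\circ$, and $\ell:=\ell_t$.

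*Step 1: The true parameters are plausible at $t$, except with probability $\delta/(4t^2)$.*

Fix $(s,a)$, a sample size $1\le n<t$, and a $[0,1]$-valued function $f$ of the reward and the next state. Let $\mu$ be the mean of $f$ under $(s,a)$. Let $Y_j$ be the value of $f$ at the $j$-th sample of $(s,a)$, or $\mu$ if that sample never occurs. By the Markov property, $Y_j$ has conditional mean $\mu$ given the history before that sample. So by (3), the average of $Y_1,\dots,Y_n$ is below $\mu-\sqrt{x/(2n)}$ with probability at most $e^{-x}$.

Apply this to the reward and to one minus the reward with $x=7(\ell+\log S)$. Apply it also to the indicator of each set $B$ of next states with $x=7S\ell/2$. For $N=n$, the resulting deviations are $b_r$ and $b_p/2$, respectively, and $\|p-\hat p\|_1=2\max_B(p(B)-\hat p(B))$.

Put $y:=e^{-\ell}\le1/4$, so that $S2^S\le4^S\le y^{-S}$. A union bound over $(s,a)$, $n$ and $f$ shows that the true parameters violate (1) with probability at most

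$$
tSA\big(2(y/S)^7+2^Sy^{7S/2}\big)\le tA\,(2y^7+y^{5/2})\le tAy=\frac{\delta}{4t^2}.
$$

From now on, condition on a history $h_t$ for which the true parameters are plausible and an episode $k$ starts at $t$ with $\phi^\circ$ active. This fixes the output $u,\tilde\pi,\tilde\rho$ of EVI for $\phi^\circ$.

*Step 2: We have $\tilde\rho_k\ge\rho^*-t^{-1/2}$ and $\max u-\min u\le\bar D$.*

Let $g:=\min\{\tilde\rho+t^{-1/2},1\}$. By plausibility and (2),

$$
r(s,a)+p(s,a)\cdot u\le(Lu)(s)\le u(s)+g\qquad\text{for all }s,a .
$$

Consider an auxiliary trajectory $s'_0,r'_0,s'_1,\dots$ of any policy in $M$, from any fixed initial state. The last display says that $\sum_{i<n}(r'_i-g)+u(s'_n)$ is a supermartingale, and its increments are bounded. Hence every stopping time $\tau$ with finite mean satisfies

$$
\mathbb E\Big[\sum_{i<\tau}r'_i+u(s'_\tau)\Big]\le u(s'_0)+g\,\mathbb E\tau. \tag{5}
$$

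First take an optimal policy and $\tau=n$, divide by $n$, and let $n\to\infty$. This gives $\rho^*\le g\le\tilde\rho+t^{-1/2}\le\tilde\rho_k+t^{-1/2}$.

Next start at a minimizer of $u$, take a policy that reaches a maximizer in expected time at most $D$, and let $\tau$ be the arrival time. As rewards are nonnegative and $g\le1$, (5) gives $\max u-\min u\le D\le\bar D$.

*Step 3: If $\phi_k=\phi^\circ$, all tests of the episode are passed, except with probability $\delta/(4t^2)$.*

Let $a=\tilde\pi(s)$, and let $(\tilde r,\tilde p)$ attain $(Lu)(s)$ for this action. These parameters and the true ones are both plausible. So $\tilde r-r(s,a)\le2b_r$ and

$$
(\tilde p-p(s,a))\cdot u\le\tfrac12\|\tilde p-p(s,a)\|_1(\max u-\min u)\le\bar Db_p .
$$

Since $\ell+\log S\le S\ell$, each of $2b_r$ and $\bar Db_p$ is at most $\bar D\sqrt{14S\ell/N}$. Also $t^{-1/2}\le N^{-1/2}$. Therefore (2) yields

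$$
\tilde\rho+u(s)\le(Lu)(s)+t^{-1/2}\le r(s,a)+p(s,a)\cdot u+\beta_k(s,a).
$$

Now put $X_i:=r_i+u(s_{i+1})$ for all $i\ge t$, keeping the same $u$ and the states of $\phi^\circ$ even after the episode has ended. At each step $i$ of the episode, the last display becomes

$$
\tilde\rho-r_i\le\beta_k(s_i,a_i)+\big(\mathbb E[X_i\mid h_i]-X_i\big)+\big(u(s_{i+1})-u(s_i)\big). \tag{6}
$$

Sum (6) over $i=t,\dots,t+n-1$ and compare with the three terms of (4). The first terms agree. The last term telescopes to at most $\bar D$. For the middle term, the $X_i$ lie in an interval of length $2\bar D$. By (3) with $x=2\log(16t^2n/\delta)$, its sum is at most $2\bar D\sqrt{n\log(16t^2n/\delta)}$ for all $n$, except with probability

$$
\sum_{n\ge1}\Big(\frac{\delta}{16t^2n}\Big)^2\le\frac{\delta}{4t^2}.
$$

Outside this event no test of the episode fails. Together, the three steps show that $t$ is bad with probability at most $\delta/(2t^2)$. $\square$

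The second lemma is deterministic. Give each step $t$ of episode $k$ the *weight*

$$
w_t:=\frac{S_{\phi_k}}{N_k(s_t,a_t)},\qquad\text{where }s_t=\phi_k(h_t).
$$

Let $W:=\sum_{t\le T}w_t$, and let $K$ be the number of episodes started by step $T$.

**Lemma 3.** *On every run in which some model is still active at step $T$,*

$$
W\le2Q(1+\log T)\qquad\text{and}\qquad K\le W+|\Phi| .
$$

*Proof.* Suppose that step $t$, in episode $k$, is the $j$-th at which $(s,a)$ is played with model $\phi$ in use. At most $N_k(s,a)$ of these $j$ steps precede the episode, and by the doubling rule at most $N_k(s,a)$ lie in it. Hence $w_t\le2S_\phi/j$. Summing over $j\le T$, over the $S_\phi A$ pairs, and over $\phi$ gives the first bound.

An episode ended by doubling contains $N_k(s,a)$ plays of some pair $(s,a)$, so its total weight is at least $1$. Any other episode ends in a discard or is cut off at $T$, and is therefore the last one to use its model. This gives the second bound. $\square$

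*Proof of Theorem 1.* Assume the event of Lemma 2. Fix $T\ge2$ and let $\Lambda:=\log(T/\delta)\ge\log2$. If $T<16A$, the regret is at most $T\le4\sqrt{AT}$, which is below the claimed bound. Otherwise $\Lambda\ge2$, and up to step $T$ both $\ell_{t_k}$ and the logarithm in (4) are at most $\log(T^4/\delta)\le4\Lambda$.

Let episode $k$, cut off at $T$, consist of the set $I_k$ of $T_k$ steps. Its last step has regret at most $1$. The tests after its earlier steps were passed, and $\Gamma_k$ is positive and increasing. Moreover, $\rho^*-\tilde\rho_k\le t_k^{-1/2}\le\sqrt{w_t}$ for $t\in I_k$. Hence

$$
\begin{aligned}
\sum_{t\in I_k}(\rho^*-r_t)
&\le\Gamma_k(T_k)+\sum_{t\in I_k}\sqrt{w_t}+1\\
&\le\big(2\bar D\sqrt{56\Lambda}+3\big)\sum_{t\in I_k}\sqrt{w_t}+8\bar D\sqrt{\Lambda T_k}+\bar D+1\\
&\le\bar D\sqrt\Lambda\,\Big(18\sum_{t\in I_k}\sqrt{w_t}+10\sqrt{T_k}\Big).
\end{aligned}\tag{7}
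$$

By Cauchy–Schwarz, $\sum_{t\le T}\sqrt{w_t}\le\sqrt{TW}$ and $\sum_k\sqrt{T_k}\le\sqrt{TK}$. By Lemma 3, $W\le3Q\Lambda$ and $K\le4Q\Lambda$. Summing (7) over the episodes therefore bounds the regret by

$$
(18\sqrt3+20)\,\bar D\sqrt{QT}\,\Lambda\le52\,\bar D\sqrt{QT}\,\Lambda. \qquad\square
$$

## 5 Discussion

The last display in the proof of [4, Theorem 4] has somewhat smaller logarithmic factors than the theorem itself, and our argument recovers these too. The inequality $w_t\le2S_\phi/j$, together with $\sum_{j\le n}j^{-1/2}\le2\sqrt n$ and Cauchy–Schwarz, gives $\sum_t\sqrt{w_t}\le\sqrt{8QT}$. The proof of Lemma 3 with weights $1/N_k$ gives $K\le|\Phi|+2S_\Sigma A(1+\log T)$. With these two estimates, (7) bounds the regret by a constant times

$$
\bar D\sqrt{(Q+S_\Sigma A\log T)\,T\log(T/\delta)} .
$$

The planner enters only through (2) and the greedy choice of policy, and only for $\phi^\circ$. Any planner with these properties may replace EVI. The other models may even propose arbitrary values and policies, provided they are subject to the test and the doubling rule.

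Like [4, Theorem 4], our result assumes a valid bound on the diameter from the start. We make no claim about the guessing schemes in Sections 5 and 6.2 of [4]. If $\bar D<D$, the model $\phi^\circ$ might be discarded while other models remain, and nothing in our argument then keeps $\tilde\rho_k$ close to $\rho^*$.

## Footnotes

¹ This covers the usual choices of $\tilde\rho$: the smallest entry, the midpoint of the range, and the average reward of $\tilde\pi$ under the maximizing parameters, which is a long-run average of entries of $Lu-u$. The definition of UCB-MS presupposes that EVI halts. It does so whenever the radii are positive and some plausible MDP is communicating [5, Theorem 7]. This is always the case here, since (1) admits transition vectors with full support.

² The pseudo-code in [4] advances the clock before the test. We read the test as comparing the $n$ rewards received with $n\tilde\rho_k$. Step 3 of Lemma 2 leaves a margin larger than $1$, so counting one further $\tilde\rho_k$ would do no harm.
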